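# A THRESHOLD PROOF OF THE ALIGNMENT–CONGREGATION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A feature representation limits the performance of every smooth classifier built on it. The paper *A Theoretically Grounded Characterization of Feature Representations* quantifies this limit: the best achievable margin loss is at least half the probability that two random examples are close and differently labeled. We ask: how little is needed to prove this? We show that one union bound, integrated over a threshold, suffices. The proof needs no auxiliary claim and no argument by contradiction, and it also handles the multiclass case. It yields a sharper inequality, which establishes the printed strict bound whenever the optimal loss is positive. In the remaining case both sides are zero. Finally, we show that the same paper's two generalization bounds are false as printed, and we prove corrected versions.

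## 1 INTRODUCTION

Pre-trained features are often evaluated by fitting a simple classifier on top of them. Anonymous (n.d.), henceforth *the source paper*, proposes to predict the outcome from two statistics. **Congregation** measures how often two examples are close in feature space. **Local alignment** measures how often close examples agree in label. Its Theorem 1, which we take as its main theorem, turns these statistics into a lower bound on the loss of every Lipschitz classifier.

The original proof is elementary, but has two stages. It first shows that two close, oppositely labeled examples have total loss at least one. This stage fixes the signs of the labels, assumes the contrary in order to remove the clipping from the loss, and then chains estimates for the two examples. The second stage averages over pairs. For multiclass problems, the first stage is carried out again. The argument ends with a non-strict inequality, although the theorem asserts a strict one.

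In this paper, we work with the *distribution of the margin*. The expected loss is the area under the margin's distribution function on $[0,1]$, and a union bound controls that area directly. This removes the first stage. The resulting proof has two displayed steps, and it also supplies the missing strictness and a sharp constant. Section 6 treats the source paper's other two theorems, which need correction before they can be proved.

## 2 RELATED WORK

**Lower bounds from conflicting pairs:** The closest work is the source paper, which contains the only earlier proof of this bound that we know. The definitions and the idea of applying Lipschitz continuity to close, differently labeled pairs come from there. Conflicting pairs also underlie lower bounds on adversarial loss (Bhagoji et al., 2019; 2021). Tayebi Arasteh et al. (2026) bound the margin with which a Lipschitz head can separate such a pair. Kumar & Kargaran (2026, Proposition 1) prove a pairwise bound for Lipschitz regression under squared loss, using a variance identity.

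**Thresholding:** Writing an expectation as an integral of probabilities is the classical layer-cake formula. Using complementary thresholds $t$ and $1-t$ at the two ends of a pair is a folklore device for rounding fractional vertex covers in bipartite graphs. Our contribution is to apply these two known tools to the present bound.

**Generalization:** Proposition 1 is the source paper's argument with the conditioning repaired. It is a missing-mass bound of the kind studied by Berend & Kontorovich (2012) and applied to Lipschitz losses by Maurer (2023). Proposition 2 starts from the textbook Rademacher estimate for linear classes (Mohri et al., 2018). Neither uses a new technique.

## 3 PROBLEM SETUP

Let $\mathcal D$ be a distribution on $\mathcal X\times\{-1,1\}$, and let $\phi:\mathcal X\to\mathbb R^f$ be measurable. Throughout, $(x,y)$ and $(x',y')$ are independent draws from $\mathcal D$, with features $v=\phi(x)$ and $v'=\phi(x')$. Let $\pi>0$ be the smallest nonzero class probability. Multiclass problems are covered in Appendix A.

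Fix $W>0$ and a nonempty class $\mathcal H$ of $W$-Lipschitz functions $h:\mathbb R^f\to\mathbb R$. One example is the linear class $\mathcal W=\{v\mapsto w^Tv:\|w\|\le W\}$.

The **margin** of $h$ on $(x,y)$ is $U=yh(v)$, and its loss is
$$l_h(x,y)=\min(1,\max(0,1-U)).$$
This is the length of the set $\{t\in[0,1]:U\le t\}$. Taking expectations, the risk is
$$R(h)\triangleq\mathbb E\,l_h(x,y)=\int_0^1P(U\le t)\,dt. \tag{1}$$
We write $R^*=\inf_{h\in\mathcal H}R(h)$.

## 4 TWO PROPERTIES AND ONE EVENT

We recall the source paper's statistics.

**Definition 1.** *For $\alpha>0$, the **congregation** and **local alignment** of $\phi$ are*
$$p_c(\alpha)=P(\|v-v'\|\le\alpha),\qquad p_a(\alpha)=P\big(y=y'\;\big|\;\|v-v'\|\le\alpha\big).$$

The conditioning is legitimate: countably many balls of diameter $\alpha$ cover $\mathbb R^f$, so one has positive mass and $p_c(\alpha)>0$. The lower bound uses the two statistics through a single event.

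**Definition 2.** *A **conflict** is the event that $y\ne y'$ and $\|v-v'\|\le1/W$. Its probability is*
$$q=\big(1-p_a(1/W)\big)\,p_c(1/W).$$

In this notation, Theorem 1 of the source paper asserts that $R^*>q/2$.

## 5 HOW MUCH LOSS IS UNAVOIDABLE?

Two conflicting examples have only one unit of margin to share. However we split that unit into $t$ and $1-t$, one of them gets no more than its part. The proof averages this observation over $t$.

**Theorem 1.** *In the setting above,*
$$(1-\pi)\,R^*\;\ge\;\frac q2\;=\;\frac12\left(1-p_a\!\left(\frac1W\right)\right)p_c\!\left(\frac1W\right). \tag{2}$$
*In particular, $R^*>q/2$ unless $R^*=q=0$.*

*Proof.* Fix $h\in\mathcal H$, and let $U,U'$ be its margins on the two examples. In a conflict,
$$U+U'=y\big(h(v)-h(v')\big)\le W\|v-v'\|\le1, \tag{3}$$
so for every $t$ we have $U\le t$ or $U'\le1-t$. Given either example, the other has a different label with probability at most $1-\pi$. Hence
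$$
\begin{aligned}
q&\le P(U\le t,\ y\ne y')+P(U'\le1-t,\ y\ne y')\\
&\le(1-\pi)\big[P(U\le t)+P(U'\le1-t)\big].
\end{aligned}\tag{4}
$$
By (1), both probabilities in the brackets integrate to $R(h)$ over $t\in[0,1]$. Thus $q\le2(1-\pi)R(h)$, and taking the infimum gives (2). The last assertion follows because $\pi>0$. □

One example shows that (2) is sharp and that the exception $R^*=q=0$ cannot be removed.

**Example 1.** Take $\phi\equiv1\in\mathbb R$, $W\ge1$, $\mathcal H=\mathcal W$ and $P(y=-1)=s\in[0,\frac12]$. At every scale, $p_c=1$ and $1-p_a=2s(1-s)$, so $q=2s(1-s)$. Every classifier gives all inputs the same score, so it has loss $1$ on at least one label and risk at least $s$. The classifier $h(v)=v$ has risk exactly $s$. Therefore $R^*=s$.

For $s>0$ we have $\pi=s$, and (2) is an equality. For $s=0$, the printed strict bound reads $0>0$. So Theorem 1 proves the printed statement in every case in which it is true.

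## 6 DO THE GENERALIZATION BOUNDS HOLD?

Example 1 refutes both of the source paper's upper bounds. We give each calculation, followed by a valid replacement. Let $S$ consist of $m$ independent draws from $\mathcal D$, independent of the test example $(x,y)$.

### 6.1 The chance of a high test loss

Let $l_{\max}(h,S)$ be the largest loss of $h$ on $S$. Theorem 2 of the source paper asserts that, for $h\in\mathcal H$ and $\epsilon>0$,
$$P\big(l_h(x,y)>l_{\max}(h,S)+\epsilon\big)\le\big(1-p_a(\epsilon/W)\,p_c(\epsilon/W)\big)^m. \tag{5}$$

In Example 1, take $s=\frac14$, $h(v)=v$ and $\epsilon=\frac12$. The event occurs exactly when all training labels are positive and the test label is negative. The left side is therefore $\frac14(\frac34)^m$, while the right side is $(\frac38)^m$. Their ratio is $2^{m-2}$, so (5) fails for every $m\ge3$. Since it fails on average over $S$, it cannot hold for each fixed $S$ either.

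The difficulty is that all training examples are compared with the same test example. These comparisons become independent after conditioning on that example.

**Proposition 1.** *Let $r(x,y)=P\big(y'=y,\ \|v-v'\|\le\epsilon/W\;\big|\;x,y\big)$. Then*
$$P\big(\exists h\in\mathcal H:\ l_h(x,y)>l_{\max}(h,S)+\epsilon\big)\le\mathbb E\big[(1-r(x,y))^m\big].$$

*Proof.* For a fixed label, the loss is $W$-Lipschitz in the feature vector. The event therefore requires that no training example has label $y$ and a feature within $\epsilon/W$ of $v$. Given $(x,y)$, this has probability $(1-r(x,y))^m$. □

Since $\mathbb Er=p_a(\epsilon/W)p_c(\epsilon/W)$, we recover (5) when $m=1$ or $r$ is almost surely constant. In general, Jensen's inequality gives $\mathbb E[(1-r)^m]\ge(1-\mathbb Er)^m$, which is the wrong direction for (5).

### 6.2 The Rademacher complexity

Now assume $\|\phi\|\le B$. Let $v_1,\dots,v_m$ be the training features, let $\sigma_i$ be independent uniform signs, and set
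$$\mathcal R_m=\mathbb E\sup_{\|w\|\le W}\frac1m\sum_i\sigma_iw^Tv_i=\frac Wm\,\mathbb E\Big\|\sum_i\sigma_iv_i\Big\|.$$
With $p_c=p_c(\alpha)$, Theorem 3 of the source paper asserts that
$$\mathcal R_m\le\frac{W}{2\sqrt m}\Big(\alpha\sqrt{p_c/2}+2B\sqrt{(1-p_c)+2(1-p_c)^2}\Big). \tag{6}$$

In Example 1, the left side is positive and does not depend on $\alpha$. The right side is $W\alpha/\sqrt{8m}$. So for every $m$, (6) fails once $\alpha$ is small. Congregation is unchanged by translating the features, whereas $\mathcal R_m$ is not. The following replacement accounts for the mean.

**Proposition 2.** *For every $\alpha>0$,*
$$\mathcal R_m\le W\sqrt{\frac{\mathbb E\|v\|^2}{m}}\le\frac W{\sqrt m}\sqrt{\|\mathbb Ev\|^2+\frac{\alpha^2p_c}{2}+2B^2(1-p_c)}.$$

*Proof.* The first inequality follows from Cauchy–Schwarz and $\mathbb E\|\sum_i\sigma_iv_i\|^2=m\,\mathbb E\|v\|^2$. For the second, combine
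$$\mathbb E\|v\|^2=\|\mathbb Ev\|^2+\tfrac12\mathbb E\|v-v'\|^2$$
with $\mathbb E\|v-v'\|^2\le\alpha^2p_c+4B^2(1-p_c)$. □

The source paper's appendix arrives, in its equation (54), at a variant of (6) with $1-p_c/2$ in place of each $1-p_c$. That variant is true. Since $1-p_c/2\ge\frac12$, its right side is at least $WB/\sqrt m$, so it follows from the first inequality of Proposition 2.

## 7 IMPLICATIONS

For balanced binary tasks, Theorem 1 gives $R^*\ge q$, twice the original bound. When the class probabilities are unknown, it gives the best possible bound in terms of $q$ alone.

**Corollary 1.** *For binary classification, $R^*\ge\frac12\big(1-\sqrt{1-2q}\big)$. Equality is attained for every $q\in[0,\frac12]$.*

*Proof.* Adding the constant functions $\pm1$ to $\mathcal H$ leaves $q$ unchanged and cannot increase $R^*$, so we may assume they belong to $\mathcal H$. Predicting the majority label then shows that $R^*\le\pi$. Theorem 1 gives $q\le2R^*(1-R^*)$, that is, $(1-2R^*)^2\le1-2q$. Taking square roots proves the bound. Example 1 gives equality. □

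The proof of Theorem 1 also carries information before the integration. Setting $t=\frac12$ in (4) shows that, on a balanced binary task, every classifier in $\mathcal H$ has margin at most $\frac12$ on at least a $q$ fraction of the population.

## 8 LIMITATIONS AND CONCLUSION

The alignment–congregation lower bound follows from one union bound on the margin distribution, and this route also gives its strict and sharp forms. Like the original result, ours concerns the margin loss. It does not bound the zero-one error from below, since nearby examples can be classified correctly with small margins. Our counterexamples concern the printed generalization inequalities and do not address the empirical correlations reported in the source paper.

**Reproducibility:** All proofs appear in full above or in the appendix. None relies on a result of the source paper.

## REFERENCES

Anonymous. A theoretically grounded characterization of feature representations. Manuscript under double-blind review, n.d.

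Daniel Berend and Aryeh Kontorovich. The missing mass problem. *Statistics & Probability Letters*, 2012. arXiv:1111.2328.

Arjun Nitin Bhagoji, Daniel Cullina, and Prateek Mittal. Lower bounds on adversarial robustness from optimal transport. arXiv:1909.12272, 2019.

Arjun Nitin Bhagoji, Daniel Cullina, Vikash Sehwag, and Prateek Mittal. Lower bounds on cross-entropy loss in the presence of test-time adversaries. arXiv:2104.08382, 2021.

Mohit Kumar and Somayeh Kargaran. A hierarchy of risk certificates for representation-based prediction. arXiv:2611.33333, 2026.

Andreas Maurer. Generalization for slowly mixing processes. arXiv:2305.00977, 2023.

Mehryar Mohri, Afshin Rostamizadeh, and Ameet Talwalkar. *Foundations of Machine Learning*. MIT Press, 2018.

Soroosh Tayebi Arasteh, Sven Nebelung, and Daniel Truhn. CANDOR: Chance-calibrated neighborhood discordance in frozen encoders for medical imaging. arXiv:2607.18451, 2026.

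## A APPENDIX: THE MULTICLASS BOUND

### A.1 Problem setup

Let $\mathcal Y$ be a finite set of at least two labels. Each $h\in\mathcal H$ now assigns a score $h(v,k)$ to every $k\in\mathcal Y$, and each score is $W$-Lipschitz in $v$. Define the margin by
$$U=h(v,y)-\max_{k\ne y}h(v,k).$$
The source paper's multiclass loss is again $\min(1,\max(0,1-U))$, so (1) holds. Define $\pi$, $R^*$, $p_a$ and $p_c$ as before. A conflict now uses the radius $1/(2W)$, so
$$q=\left(1-p_a\!\left(\frac1{2W}\right)\right)p_c\!\left(\frac1{2W}\right).$$

### A.2 Lower bound

The following gives Theorem 6 of the source paper, with the same necessary exception as in the binary case.

**Theorem 2.** *In the multiclass setting, $(1-\pi)R^*\ge q/2$. In particular, $R^*>q/2$ unless $R^*=q=0$.*

*Proof.* In a conflict, $y'$ is a candidate in the maximum defining $U$, and $y$ is a candidate in the maximum defining $U'$. Hence
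$$U+U'\le\big[h(v,y)-h(v',y)\big]+\big[h(v',y')-h(v,y')\big]\le2W\|v-v'\|\le1.$$
With this in place of (3), the rest of the proof of Theorem 1 applies word for word. □
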